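# A Mixing-Free Bound on the Long-Run Cost of Packing in Multiarmed Bandits with State-Dependent Resource Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiarmed bandits in which activation consumes a state-dependent amount of a divisible resource and the active bandits must fit within a fixed capacity at every epoch. The bandits are finite and communicating, the criterion is long-run average reward, and there are no switching penalties, passive rewards or passive consumptions. Requirements may be comparable with the capacity, in which case the usual Lagrangian bound and index heuristics can err by a constant factor. We replace the linear resource charge by a family of nonlinear tariffs. Every vector of activation rates allowed by the resulting relaxation is achievable after division by $1+O(\bar\theta\log^2 2N)$, where $N$ is the number of bandits and $\bar\theta$ is the largest rate asked of any one of them. The constant is absolute: it involves neither mixing times nor numbers of states, and the bandits may all differ. If each bandit is present in $M$ copies and at most $\kappa$ requirements fit together, the optimal reward equals a min–max index to within relative error $O(\kappa\log^2(2M)/M)$. For $\kappa=2$ an error of order $(\log M)/M$ can occur. For Poisson arrivals of projects with arbitrary requirement sequences of finite mean length, the method bounds the mean delay per task by $1/(1-\rho)$ times a squared logarithm, at any load $\rho<1$.

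*Key words:* achievable region; bandit problems; bin packing; Gittins index; insensitivity; resource allocation

*MSC2020 subject classification:* Primary: 90C40; secondary: 60K25, 90B36

## 1. Introduction.

The index theorem of Gittins [11] concerns a resource that is given whole to one project at a time. Glazebrook and Minty [12] proposed a model for a resource that is shared. Each project, or *bandit*, has a requirement that depends on its state, and any set of bandits whose requirements fit within the capacity may be activated. Following Whittle [25], they charged a price per unit of resource and obtained an index of return per unit consumed. They identified resource left unused as the main threat to the resulting heuristics. Their performance guarantees assume that each bandit has a constant requirement, and their limit theorem makes every requirement negligible in comparison with the capacity.

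This leaves open how well the resource can be used when requirements are large and change with the state. The bandits must then be packed as well as ranked. The controller cannot choose what there is to pack, because each activation replaces one requirement by another, which may depend strongly on the past. Its only tool is to hold bandits back until suitable partners appear.

We show that this tool is almost enough, whatever the dependence, when no single bandit has to be active very often. We work with long-run average reward and retain the assumptions of [12, §5] that bandits are irreducible (more generally, communicating), that switching is free, and that passive bandits neither earn nor consume. Requirements are arbitrary, and a bandit may offer several levels of effort. Theorem 2.1 describes the achievable region, in the sense of Bertsimas and Niño-Mora [3], to within a relative error $O(\bar\theta\log^2 2N)$ with an absolute constant. For $N$ identical bandits whose requirements are bounded away from zero, this is $O((\log N)^2/N)$. Advancing the bandits in rounds and packing each round separately can lose order $N^{-1/2}$.

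Asymptotic theory for bandits, from Weber and Weiss [23] onwards, usually lets the capacity grow with $N$, so that packing ceases to matter. Recent results of that kind include an $O(N^{-1/2})$ gap for fully heterogeneous systems (Zhang et al. [29]) and an $O(1/N)$ gap under further conditions (Hong et al. [15]). These allow passive bandits to move, but their constants depend on the dynamics.

The closest work on packing concerns independent sizes; see Courcoubetis and Weber [7] and Rhee and Talagrand [19]. For a queue of uniformly distributed items, Shah and Tsitsiklis [20] place the optimal queue length between orders $h\log h$ and $h\log^{3/2}h$, where $h=1/(1-\rho)$. Kanoria [16] uses a dyadic hierarchy to match independent points on a line at cost $O((\log N)^2/N)$ from a stock of $N$. Yao et al. [27] give throughput-optimal policies for jobs with fixed, continuously distributed requirements. Hong et al. [14] allow Markov-varying requirements in a system with many servers and obtain a square-root gap. To our knowledge, no bound of nearly inverse-linear order has been obtained uniformly over the dynamics of the requirements.

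The proof constructs a virtual system whose stationary law depends on the bandits only through their stationary distributions. Such *insensitive* systems are classical (Whittle [24], Bonald and Proutière [4], Zachary [28]), and the idea of emulating one in discrete time is taken from Shah et al. [21]. The new step is the choice of service rates. We generate them from an integral, of the kind used for closed networks by McKenna and Mitra [17], in which a penalty on Haar coefficients has been inserted. The rates then stay nearly packable at all size thresholds at once. The corresponding distributions are used as noise in differential privacy [6, 8, 26].

Section 2 gives the model and the main theorem. The virtual system is built in §3 and converted into a policy in §4. Section 5 derives the index formula and a lower bound on its error, which falls short of the upper bound by one logarithmic factor. Section 6 treats arriving projects.

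## 2. The model, tariffs and the achievable region.

The capacity is normalised to one, and $\log$ denotes the logarithm to base 2. The model is as follows.

(i) There are $N$ bandits. Bandit $n$ has a finite state space $\Omega_n$ and, in each state, a finite nonempty set of active actions. A *task* is a state together with an active action available there. We write $\mathcal T_n$ for the set of tasks of bandit $n$.

(ii) Performing task $i$ takes one epoch, earns $r(i)\ge0$ and consumes $c(i)\in(0,1]$, the *size* of the task. It moves the bandit to state $x$ with probability $P(i,x)$, independently of everything else. A bandit that performs no task keeps its state, earns nothing and consumes nothing.

(iii) At each epoch, each bandit performs at most one of the tasks available in its current state, and the sizes of the tasks performed total at most one. Policies may be randomised and may depend on the history.

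(iv) Each bandit is *communicating*: under suitable active actions, each of its states can be reached from every other.

With one active action per state, this is the model of [12] under its conditions (A1), (A2) and (A4). By (iv), the bandits can be steered one at a time to any prescribed states in almost surely finite time.

A vector $y=(y(i))$ is *achievable* if, from every initial state, there is a policy under which

$$t^{-1}\,\mathbf E[\text{number of performances of } i \text{ before } t]\longrightarrow y(i)\quad\text{for every task } i. \tag{1}$$

If $y$ is achievable, so is $\gamma y$ for $0\le\gamma\le1$, since we may stay idle for ever with probability $1-\gamma$.

A *flow* is a vector $y\ge0$ satisfying

$$\sum_{i\text{ available in }x}y(i)=\sum_{i\in\mathcal T_n}y(i)P(i,x),\qquad x\in\Omega_n,\ 1\le n\le N.$$

For a flow $y$ we write

$$\theta_n=\sum_{i\in\mathcal T_n}y(i),\qquad m=\sum_n\theta_n,\qquad \bar\theta=\max_n\theta_n,\qquad \Lambda_y=\sum_i y(i)\,\delta_{c(i)}.$$

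Thus $\theta_n$ is the activation rate of bandit $n$, and the measure $\Lambda_y$ records the rate at which each size is used.

**Definition 2.1.** A *tariff* is a nondecreasing function $\varphi:(0,1]\to[0,1]$ such that $\sum_k\varphi(s_k)\le1$ whenever $\sum_k s_k\le1$. The *load* of a finite measure $\Lambda$ on $(0,1]$ is

$$\rho(\Lambda)=\sup_\varphi\int\varphi\,d\Lambda .$$

We write $\rho(y)=\rho(\Lambda_y)$. The load of a finite list of sizes is the load of its counting measure.

Tariffs are the dual feasible functions of bin packing; see Fekete and Schepers [9]. The Lagrangian relaxation of [12] corresponds to the single tariff $\varphi(s)=s$.

**Theorem 2.1 (Achievable Region).** *There is an absolute constant $K$ such that the following hold in every model satisfying* (i)–(iv).

(a) *Under any policy, every limit point of the vectors on the left of* (1) *is a flow of load at most one.*

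(b) *Let $y$ be a nonzero flow, let $S$ be the number of distinct sizes, and put $\ell=\log(8\min\{m/\bar\theta,S\})$. Then*

$$\frac{y}{\rho(y)+K\bar\theta\ell^2}\quad\text{is achievable.}$$

Note that $3\le\ell\le\log 8N$. For part (a), the numbers of entries to and exits from a state differ by at most one, which gives the flow equations. Any tariff collects at most one per epoch, which gives the bound on the load. Part (b) is proved in §§3–4, using two facts about packing.

**Lemma 2.1.** *There is an absolute constant $K_0$ such that a list of load $\rho$ with at most $S$ distinct sizes can be split into at most $\rho+K_0\log(2+\min\{\rho,S\})$ sets, each of total size at most one.*

*Proof.* A *pattern* is a multiset of the given sizes with total at most one. The configuration linear program minimises the total weight of a fractional cover of the list by patterns. Each tariff gives a feasible solution of its dual. Conversely, given a dual solution, let $\varphi(s)$ be the largest dual value of a pattern of total size at most $s$. This is a tariff dominating that solution. Hence the program has value $\rho$.

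Hoberg and Rothvoss [13] proved that a list whose program has value $v$ can be packed in $v+O(\log(2+v))$ bins. A basic optimal solution uses at most $S$ patterns. Round its weights down and apply their theorem to the uncovered items. The program for these has value at most the sum of the discarded fractions, and that sum is at most $\min\{\rho,S\}$. □

The second fact is a form of the linear grouping of Fernandez de la Vega and Lueker [10].

**Lemma 2.2.** *Let $\Lambda$ have mass $m>0$ and $S\le\infty$ support points, and let $b>0$. Sizes can be assigned to $d=2^L$ classes, with randomisation at ties, so that the following hold. Here $b_j$ denotes the $\Lambda$-mass of class $j$.*

(a) *If $m<b$, then $d=1$. Otherwise $d\le\min\{m/b,4S\}$ and every $b_j\ge b$.*

(b) *For any $T>0$, a list with $B_j$ items of class $j$ has load at most*

$$T\{\rho(\Lambda)+2b\}+\max_{0\le k\le d}\sum_{j\le k}(B_j-Tb_j).$$

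*Proof.* If $m<b$, use one class. Otherwise cut $\Lambda$ at quantiles, in decreasing order of size, into a power-of-two number of classes of equal mass in $[b,2b)$. Call the boundary between two adjacent classes removable if together they contain only one size. At most $2(S-1)$ boundaries are not removable. If there are more than $4S$ classes, delete removable boundaries until the number of classes is the power of two in $(2S,4S]$. This gives (a). Every class now either contains a single size or has mass less than $2b$.

Let $J\subseteq(0,1]$ be an upper interval, and let $k$ be the last class whose range of sizes meets $J$, with $k=0$ if there is none. All earlier classes lie in $J$, so $\Lambda(J)\ge\sum_{j\le k}b_j-2b$. The number of listed items in $J$ is therefore at most $T\Lambda(J)+2bT+\sum_{j\le k}(B_j-Tb_j)$. For a tariff $\varphi$, take $J=\{\varphi>u\}$ and integrate over $u\in(0,1)$. □

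## 3. A virtual system with an explicit stationary law.

Fix a flow $y$, discard the bandits with $\theta_n=0$, and form classes for $\Lambda_y$ as in Lemma 2.2. Whenever a bandit enters a state, let it choose its next task $i$ with probability proportional to $y(i)$, and attach a class label to that task. We call a labelled task a *step*.

The steps of bandit $n$ form a Markov chain. By the flow equations it has a stationary law $\pi_n$ under which task $i$ has probability $y(i)/\theta_n$. If $p_n(j)$ is the $\pi_n$-probability of class $j$, then

$$\sum_n\theta_np_n(j)=b_j. \tag{2}$$

The virtual system runs in continuous time. For each of its steps, bandit $n$ travels through a *service cell* of length 1 and then a *rest cell* of length $z_n\ge1$. It then enters the service cell of its next step. A *configuration* lists the cell and position of every bandit.

Let $q_j$ be the number of bandits in service cells of class $j$, let $e_j$ be the $j$th unit vector, and let $\Phi$ be a positive function on $\mathbb N^d$. A resting bandit moves at speed 1. A bandit in a service cell of class $j$ moves at speed $\Phi(q-e_j)/\Phi(q)$. In both cases,

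$$\Phi(q)\times(\text{speed of } n)=\Phi(q^{-n}), \tag{3}$$

where $q^{-n}$ counts only the bandits other than $n$.

The next lemma is an instance of the insensitivity property of [4, 24, 28]. We give a direct proof.

**Lemma 3.1.** *The law with density proportional to $\Phi(q)\prod_n\pi_n(i_n)$, where $i_n$ is the current step of bandit $n$, is stationary.*

*Proof.* Let $\bar v$ bound the speeds and let $t<1/(2\bar v)$. Say that a bandit is *near an end* if it is within $\bar vt$ of an endpoint of its cell. Configurations with two such bandits have probability $O(t^2)$. Take any other configuration and trace the motion back for time $t$. If no bandit changes cell, the configuration is a translate of one with the same density.

Otherwise exactly one bandit $n$ changes cell, once. Let $v$ be its present speed. For a possible preceding cell, let $v'$ and $q'$ be the speed and counts before the change. The final position of $n$ is affine in its initial position with slope $v/v'$, and the displacements of the others depend only on that initial position. The map from initial to final positions thus has Jacobian $v/v'$. By (3), $\Phi(q')v'/v=\Phi(q)$. Summing over preceding cells with their transition probabilities, and using the stationarity of $\pi_n$, we recover the original density.

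The laws at times 0 and $t$ therefore differ by $O(t^2)$ in total variation. Markov kernels contract this distance. Splitting any interval $[0,t]$ into $k$ equal parts bounds the difference by $O(t^2/k)$, and we let $k\to\infty$. □

We shall use functions of the form

$$\Phi(q)=\int_{\mathbb R_+^d}\prod_jw_j^{q_j}\,e^{-U(w)}\,dw, \tag{4}$$

where $U$ is quadratic or piecewise linear and $e^{-U}$ decays at least exponentially on $\mathbb R_+^d$. Write $\mathbf E[\,\cdot\mid q]$ for expectation under the density proportional to the integrand in (4). The total speed of class $j$ is $\mu_j(q)=q_j\Phi(q-e_j)/\Phi(q)$, taken to be zero when $q_j=0$. Integration by parts in $w_j$ gives

$$\mu_j(q)\le\mathbf E[\partial_jU(w)\mid q],\qquad\text{with equality if } q_j\ge1. \tag{5}$$

When $q_j=0$ the difference is the nonnegative boundary term at $w_j=0$.

In view of (5) and Lemma 2.2, we need to control the partial sums of $\nabla U$. Haar coordinates are suited to this. Let $h_0=\mathbf 1$ be the all-ones vector. For each dyadic interval $\alpha\subseteq\{1,\dots,d\}$ of length at least two, let $h_\alpha$ be $+1$ on its first half, $-1$ on its second half and zero elsewhere. Then

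$$w=\sum_\alpha\xi_\alpha(w)h_\alpha,\qquad \xi_\alpha(w)=\frac{w\cdot h_\alpha}{h_\alpha\cdot h_\alpha},$$

where sums over $\alpha$ include $\alpha=0$. We use three properties.

(H1) Each $w_j$ is a signed sum of $L+1$ of the coefficients $\xi_\alpha(w)$.

(H2) The vector $e_1+\dots+e_k$ has at most $L+1$ nonzero coefficients, each of modulus at most one. Indeed, a cut after $k$ splits at most one dyadic interval of each length.

(H3) $\sum_\alpha|\xi_\alpha(e_j)|=2^{-L}+\sum_{k=1}^L2^{-k}=1$.

## 4. From the virtual system to an admissible policy.

We first turn fractional progress into whole steps. Divide virtual time into *frames* $((k-1)T,kT]$, $k\ge1$. Number the steps of class $j$ in the order in which they enter service. Those in service at time 0 come first, in decreasing order of position. Steps of one class move at a common speed, so they leave service in this order.

Let $V_j(t)$ be the total distance covered in service cells by these steps up to time $t$, including their initial positions. Put

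$$R_j(k)=\Big\lfloor\sum_{j'\le j}V_{j'}(kT)\Big\rfloor-\Big\lfloor\sum_{j'<j}V_{j'}(kT)\Big\rfloor .$$

For $k\ge0$, *batch $k$* consists, for each $j$, of the class-$j$ steps numbered at most $R_j(k)$ that belong to no earlier batch. Call a class *starved* in a frame if it is nonempty throughout and $V_j$ increases by less than one. Let $X_k$ be the number of classes starved in frame $k$.

**Lemma 4.1.** *Every step of batch $k$ has entered service by time $kT$. Every step that leaves service during $(0,kT]$ belongs to batch $k$ or an earlier batch. For $k\ge1$, the load of batch $k$ is at most*

$$\rho_k:=T\{\rho(y)+2b\}+1+X_k+\int_{(k-1)T}^{kT}\max_{0\le h\le d}\sum_{j\le h}\{\mu_j(q(t))-b_j\}\,dt. \tag{6}$$

*Proof.* The number $R_j(k)$ is either the floor or the ceiling of $V_j(kT)$. Also, $V_j(kT)$ lies between two integers: the number of class-$j$ steps that have left service and the number that have entered it. This proves the first two assertions.

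Batch $k$ has at most $\{R_j(k)-R_j(k-1)\}^+$ steps of class $j$. If $R_j(k)<R_j(k-1)$, then $V_j$ stays strictly between two consecutive integers during the frame, and the difference is $-1$. Since $V_j$ is an integer whenever class $j$ is empty, the class is then starved. Summing over $j\le h$, the floors telescope. The batch therefore has at most $X_k+1+\int\sum_{j\le h}\mu_j\,dt$ steps in the first $h$ classes. Apply Lemma 2.2(b). □

We now choose the parameters. Theorem 2.1(b) is unchanged when $y$ is rescaled, so assume $\bar\theta=1/2$. Set $T=1$ and $b=8\ell^2$.

If $m<b$, select bandit $n$ with probability $\theta_n/m$ and run its stationary chain of steps alone. This achieves $y/m$, which suffices when $K\ge16$. Hence assume $m\ge b$. Lemma 2.2 gives $b_j\ge8\ell^2$ and $L+1\le\ell$.

In (4) take

$$U(w)=a\cdot w+G(w),\qquad G(w)=8\ell^2\sum_\alpha\xi_\alpha(w-\mathbf 1)^2,$$

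with $a\in\mathbb R^d$ still to be chosen. Draw a configuration from the stationary law, and then draw $w$ from the density defining $\mathbf E[\,\cdot\mid q]$. Summing over cells and integrating over positions shows that $w$ has density

$$f(w)\ \propto\ e^{-a\cdot w-G(w)}\prod_n(z_n+p_n\cdot w),\qquad w\in\mathbb R_+^d. \tag{7}$$

Given $w$, the position of bandit $n$ has density $\pi_n(i)/(z_n+p_n\cdot w)$ on the rest cell of step $i$.

**Lemma 4.2.** *There are $a\in\mathbb R^d$ and $z_1,\dots,z_N\ge1$ such that, under* (7),

$$\mathbf E\,w=\mathbf 1,\qquad \mathbf E\,\frac1{z_n+p_n\cdot w}=\theta_n\quad\text{for all } n. \tag{8}$$

*Proof.* For fixed $z$, the function

$$a\mapsto\ln\int_{\mathbb R^d_+} e^{-a\cdot(w-\mathbf 1)-G(w)}\prod_n(z_n+p_n\cdot w)\,dw$$

has positive definite Hessian. It tends to infinity with $|a|$, because $\mathbf 1$ is interior to the orthant. Its unique minimiser $a(z)$ gives $\mathbf Ew=\mathbf 1$, and is continuous in $z$ by the implicit function theorem.

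With $a=a(z)$, consider $F_n(z)=\mathbf E(z_n+p_n\cdot w)^{-1}-\theta_n$ on the box $\prod_n[1,1/\theta_n]$. When $z_n=1$, Jensen's inequality gives $F_n\ge\frac12-\theta_n\ge0$. When $z_n=1/\theta_n$, we have $F_n\le0$. By the Poincaré–Miranda theorem the $F_n$ have a common zero. □

A step leaves service during a frame exactly when its bandit ends the frame in the first unit of that step's rest cell. By (8), the stationary expected number of times task $i$ leaves service in a frame is therefore $y(i)$.

**Lemma 4.3.** *With these parameters, in the stationary system, $\mathbf E\rho_k\le\rho(y)+22\ell^2$.*

*Proof.* We use the following inequality of Brascamp and Lieb [5]. If the density of $\xi$ is $\exp(-|\xi|^2/2\sigma^2)$ times a log-concave function, then $\operatorname{Var}(\gamma\cdot\xi)\le\sigma^2|\gamma|^2$ for every vector $\gamma$.

This applies to $\xi=\xi(w-\mathbf 1)$ under (7), with $\sigma^2=1/(16\ell^2)$. It also applies under every exponential tilt, and so bounds the second derivative of the log moment generating function. Since $\mathbf E\xi=0$,

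$$\mathbf E\,e^{u\gamma\cdot\xi}\le e^{u^2\sigma^2|\gamma|^2/2},\qquad u\in\mathbb R.$$

We say that $\gamma\cdot\xi$ has *variance proxy* $\sigma^2|\gamma|^2$. By (H1)–(H3), the centred variables

$$w_j-1,\qquad \sum_{j\le h}\partial_jG,\qquad \partial_jG$$

have variance proxies $1/(16\ell)$, $16\ell^3$ and $16\ell^2$, respectively. By Jensen's inequality, these proxies remain valid after conditioning on $q$ and after averaging over a frame.

*The vector $a$.* Let $f_j$ be the marginal density of $w_j$. Integrating $\partial_jf$ over the orthant, and using (2), (8) and $\mathbf E\,\partial_jG=0$, gives

$$a_j=b_j+f_j(0).$$

Each of the events $\{w_j\le\frac12\}$ and $\{w_j\ge\frac32\}$ has probability at most $e^{-2\ell}<\frac14$. So $f_j\ge\frac12$ somewhere in $[\frac12,\frac32]$. Marginals of log-concave densities are log-concave, and hence $f_j\ge\min\{f_j(0),\frac12\}$ on $[0,\frac12]$. It follows that $f_j(0)\le2e^{-2\ell}$. Since $2d\le2^\ell$,

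$$a_j\ge b_j,\qquad\sum_j(a_j-b_j)\le1. \tag{9}$$

*The integral in* (6). By (5) and (9), the integrand is at most

$$1+\max_{0\le h\le d}\mathbf E\Big[\sum_{j\le h}\partial_jG\ \Big|\ q\Big].$$

The usual bound for a maximum of $d+1$ sub-Gaussian variables shows that its mean is at most $1+\sqrt{32\ell^3\ln(d+1)}\le1+5\ell^2$.

*Starved classes.* While class $j$ is nonempty, (5) and (9) give $\mu_j\ge8\ell^2+\mathbf E[\partial_jG\mid q]$. Starvation therefore forces the frame average of $\mathbf E[\partial_jG\mid q]$ below $-7\ell^2$. This has probability at most $\exp(-49\ell^2/32)\le1/d$. Hence $\mathbf EX_k\le1$.

Adding the terms gives $\mathbf E\rho_k\le\rho(y)+21\ell^2+3$. □

*Proof of Theorem* 2.1(b). Put

$$D_k=\big\lceil\rho_k+K_0\log(2+\min\{\rho_k,S\})\big\rceil .$$

By Lemmas 2.1 and 4.1, batch $k$ fits into $D_k$ epochs. Since $\rho(y)\le m$, Lemma 4.3 and Jensen's inequality give an absolute constant $K\ge16$ with

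$$\mathbf ED_k\le\rho(y)+K\ell^2/2=\rho(y)+K\bar\theta\ell^2. \tag{10}$$

The policy is as follows.

*Step 0.* Draw an initial virtual configuration, from a law specified below. Steer each real bandit to the state of its current virtual step. Perform, one at a time, the steps of batch 0 and the current steps of the resting bandits.

*Step $k$, for $k\ge1$.* Simulate frame $k$. Then perform batch $k$, taking exactly $D_k$ real epochs.

The outcome of a real step determines the bandit's next step. This is disclosed to the virtual system only when the bandit leaves its rest cell. A bandit that does so during frame $k$ was resting at time 0 or left service by time $k-1$, because $z_n\ge1$. By Lemma 4.1, the step concerned was performed before Step $k$. The simulation thus uses only information already available.

For the same reason, the predecessor of each step in batch $k$, if it has one, has already been performed. The batch therefore consists of currently available tasks of distinct bandits, and the policy is admissible.

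The virtual system need not be ergodic, so the initial law needs care. Let $A_k(i)$ be the number of times task $i$ leaves service in frame $k$. In the stationary system, the ergodic theorem gives almost sure limits $\bar A(i)$ and $\bar D\ge1$ for the averages of $A_k(i)$ and $D_k$. They satisfy $\mathbf E\bar A(i)=y(i)$ and $\mathbf E\bar D=\mathbf ED_1$.

A shift-invariant variable of a stationary Markov process is almost surely a function of the initial state. We may therefore draw the initial configuration from the law with density $\bar D/\mathbf E\bar D$ relative to the stationary law. In real time, task $i$ is then performed at the almost sure rate $\bar A(i)/\bar D$. By bounded convergence, the limit in (1) is

$$\mathbf E\Big[\frac{\bar D}{\mathbf E\bar D}\cdot\frac{\bar A(i)}{\bar D}\Big]=\frac{y(i)}{\mathbf ED_1}.$$

The result now follows from (10). □

**Remark.** The speeds and rest lengths depend on the bandits only through the numbers $\theta_n$ and $p_n(j)$. This is why no mixing time enters. The duration of Step 0 does depend on the transition laws, but it has no effect on long-run rates. We make no claim about the cost of computing the parameters.

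## 5. On the closeness of the optimal reward to a min–max index.

Let $g^{\rm opt}$ be the optimal long-run average reward. The joint process is a finite communicating Markov decision process. Hence $g^{\rm opt}$ does not depend on the initial state, and it is the limit as $\beta\to1$ of $1-\beta$ times the optimal $\beta$-discounted reward (Puterman [18]).

**Definition 5.1.** For a tariff $\varphi$, the *tariff index* $\nu_n(\varphi)\in[0,\infty]$ of bandit $n$ is the least $\nu\ge0$ such that

$$\sum_{i\in\mathcal T_n}y(i)\{r(i)-\nu\varphi(c(i))\}\le0\quad\text{for every flow } y,$$

and is infinite if there is no such $\nu$. We put $g^*=\inf_\varphi\max_n\nu_n(\varphi)$.

For a bandit with one active action per state, the index is the stationary mean reward divided by the stationary mean tariff.

**Theorem 5.1 (Index Formula).** *In every model satisfying* (i)–(iv), *the infimum defining $g^*$ is attained and $g^{\rm opt}\le g^*$. Suppose further that every bandit is one of at least $M$ identical copies, and let $\kappa=\lfloor1/\min_ic(i)\rfloor$. Then*

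$$g^{\rm opt}\ \ge\ g^*\Big/\Big\{1+\frac{K\kappa\log^2(8\min\{M,S\})}{M}\Big\}.$$

*Proof.* Let $g=\max\{r\cdot y:\ y\text{ a flow},\ \rho(y)\le1\}$. For any such flow and any tariff, $r\cdot y\le\max_n\nu_n(\varphi)$. Hence $g\le g^*$.

Conversely, $r\cdot y\le g\rho(y)$ for every flow. Apply the minimax theorem to the bilinear function $r\cdot y-g\int\varphi\,d\Lambda_y$, with $y$ ranging over flows of mass one and $\varphi$ over tariffs restricted to the $S$ sizes. Both sets are compact and convex. We obtain a tariff for which the function is nonpositive on all flows, so that every index is at most $g$. Thus $g=g^*$ and the infimum is attained. Theorem 2.1(a) gives $g^{\rm opt}\le g^*$.

Now take an optimal flow and average it over identical copies. Its reward and load are unchanged, and $u:=m/\bar\theta\ge M$. The function equal to $1/\kappa$ on $[\min_ic(i),1]$ and to zero elsewhere is a tariff, so $m\le\kappa$. Hence

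$$\bar\theta\ell^2\le\kappa\,u^{-1}\log^2(8\min\{u,S\}).$$

The right side is nonincreasing for $u\ge1$. Apply Theorem 2.1(b). □

Copies arise naturally in a *portfolio* with $N$ places and an unlimited supply of projects of finitely many types. A project of type $k$ is a finite Markov chain $X$ started at $x_k$, with rewards $r$ and requirements $c$. It need not be irreducible. An active place either continues its project, or discards it and performs the first task of a new project of any type.

**Corollary 5.1 (Portfolios).** *For a portfolio with $N$ places, Theorem 5.1 holds with $M=N$ and*

$$g^*=\min_\varphi\ \max_k\ \sup_\tau\ \frac{\mathbf E_{x_k}\sum_{t<\tau}r(X(t))}{\mathbf E_{x_k}\sum_{t<\tau}\varphi(c(X(t)))}. \tag{11}$$

*The supremum is over bounded stopping times $\tau\ge1$, and $0/0$ is read as $0$.*

*Proof.* Take as the states of a place those reachable from some $x_k$ in one or more transitions. The places are then identical communicating bandits. Repeating a fixed pair $(k,\tau)$ for ever produces a flow whose ratio of reward to tariff is the ratio in (11). So the tariff index is at least the supremum of these ratios.

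Conversely, suppose that $\nu$ bounds all the ratios. Under the charge $\nu\varphi$, each newly started project has nonpositive expected net reward up to any finite horizon. Every flow of mass one for a single place is realised by a policy that begins with a new project. Its net reward is therefore nonpositive, and the index is at most $\nu$. □

The inner supremum in (11) is the return/consumption index of [12], without discounting, and with the consumption $c$ replaced by $\varphi(c)$.

**Remark.** The replacement cannot be avoided. Take $M\ge2$ copies of each of two bandits. The first has one state, with size and reward $1/2$. The second alternates between sizes $1$ and $3/5$ and earns $\gamma>1$ times its size. Their indices in [12] are $1$ and $\gamma$, in every state and for every discount factor.

The second bandit can share an epoch with nothing, so $g^{\rm opt}=g^*=\max\{1,4\gamma/5\}$, whereas the linear charge gives the bound $\gamma$. For $\gamma=1.1$, the greedy index heuristic of [12] earns $0.88$ against an optimum of $1$. For $\gamma=1.6$, the weighted index heuristic eventually uses only the first type and earns $1$ against $1.28$. Neither loss diminishes with $M$.

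We next show that the error in Theorem 5.1 is of the right order up to one logarithmic factor. The reduction to planar matching follows Shor [22]; see also [16, 20].

**Proposition 5.1.** *There is a constant $c_0>0$ such that, for all large $N$, some model with $N$ identical bandits and $\kappa=2$ has $g^*=1$ and $g^{\rm opt}\le1-c_0(\log N)/N$.*

*Proof.* After each activation, let the bandit draw a new size by rounding a uniform variable on $(1/3,2/3)$ to the midpoint of one of $2N$ equal subintervals. Let reward equal size. The size distribution is symmetric about $1/2$, and every tariff has $\varphi(s)+\varphi(1-s)\le1$. A flow with $m=2$ therefore has load one and reward one, so $g^*=1$.

Under any policy, the successive uniform variables are independent. Split them into blocks of $n=\lceil AN^2/\ln N\rceil$, with $A$ a constant to be chosen. Within a block, represent the $k$th draw $u_k$ by the point $(t_k,6|u_k-\frac12|)$, where $t_1<\dots<t_n$ are the order statistics of independent uniform variables on $(0,1)$. Give the point the sign of $u_k-\frac12$. The result is a uniform sample from the unit square with independent fair signs.

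Let $Z$ be the absolute difference between the numbers of the two signs, so that $\mathbf EZ\le\sqrt n$. Let $\Delta$ be the least cost of a partial matching between opposite signs, where a pair costs its $\ell_1$ distance and an unmatched point costs 2.

Ajtai et al. [1] proved that the optimal perfect matching between two independent uniform samples of $k$ points in the square has expected cost of order $\sqrt{k\ln k}$. If $Z$ random points of the majority sign are deleted, an optimal partial matching can be completed to a perfect one of cost at most $\Delta+2Z$. Thus, for an absolute $c_1>0$ and large $N$,

$$\mathbf E(\Delta-2Z)\ge c_1\sqrt{n\ln n}\ge c_1\sqrt A\,N. \tag{12}$$

Consider the nonidle epochs all of whose draws fall in the block, and let $W$ be the resource they leave unused. Match two items of the block if they have opposite signs and are performed together in one of these epochs.

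At most $N$ items are held at any time, so each gap $(t_k,t_{k+1})$ is spanned by at most $N$ pairs. The horizontal distances therefore total at most $N$. Allowing for rounding, the vertical distances total at most $6W+n/N$.

At most $N+2$ items of the block are not performed in these epochs. At most $N$ are performed with an item drawn before the block, and at most $3W$ are performed alone. Two positive items never fit together. Hence at most $2N+2+3W$ positive points are unmatched, and the number of unmatched negative points exceeds this bound by at most $Z$. Altogether,

$$\Delta-2Z\le18W+9N+8+n/N.$$

Choose $A$ with $c_1\sqrt A\ge28$, and take $N$ so large that $8+n/N\le N$. The left side is independent and identically distributed across blocks. By (12) and the strong law, the unused resource averages at least $N$ per block, whereas the reward averages $n/2$ per block. Therefore $g^{\rm opt}\le(1+2N/n)^{-1}$. □

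**Remark.** For fixed $S$ and $\kappa$, Theorem 5.1 gives an error $O(1/M)$, and this order is exact. Take $N$ bandits whose sizes are drawn independently and uniformly from $\{2/5,3/5\}$, with reward equal to size, so that $g^*=1$. Let $Q$ count the bandits of size $3/5$. An epoch that performs one task of each size raises $Q^2$ by $1/2$ in conditional mean. Any other epoch lowers $Q^2$ by at most $4N$ and leaves at least $1/5$ unused. Since $Q^2$ is bounded, such epochs have frequency at least $1/(8N+1)$.

We do not know whether $\log M$ or $\log^2M$ is the correct factor in general. The analogous squared logarithm in private counting is known to be necessary (Bairaktari et al. [2]), which suggests that an improvement would need a different construction.

## 6. Projects that arrive over time.

Suppose now that projects arrive at an initially empty system as a Poisson process of rate $\lambda$. Each brings a sequence of sizes $s_1,\dots,s_H$ in $(0,1]$, to be performed in order and at most one per epoch. The next size, or the end of the project, is revealed when the current task has been performed. The capacity constraint is as before.

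The sequences of different projects are independent and identically distributed, with $\mathbf EH<\infty$. Their law is known and otherwise arbitrary. Put

$$\Lambda(B)=\lambda\,\mathbf E\,\#\{k:s_k\in B\},\qquad m=\lambda\mathbf EH,\qquad\rho=\rho(\Lambda).$$

**Theorem 6.1 (Delay).** *If $\rho>1$, the number of unperformed tasks grows linearly under every policy. If $\rho<1$, there is a policy under which the expected time in the system of a project, conditional on its arrival time and its whole sequence of sizes, is at most*

$$K'\,\frac{H}{1-\rho}\,\log^2\frac{m+2}{1-\rho},$$

*where $K'$ is an absolute constant.*

*Proof.* If $\rho>1$, then under some tariff the arriving tasks carry charges at a rate exceeding one. At most one unit of charge is cleared per epoch, and each task carries at most one unit. This gives the first assertion.

Otherwise put

$$\varepsilon=1-\rho,\quad b=\frac{\varepsilon}{16},\quad\ell=\log\frac{32(m+2)}{\varepsilon},\quad\eta=\frac{\varepsilon}{32\ell},\quad T=\Big\lceil\frac{K_1\ell}{\varepsilon}\Big\rceil,$$

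where $K_1\ge32$ is a large absolute constant. Form classes by Lemma 2.2, so that $L+1\le\ell$. Use the virtual system of §3 with rest cells of length $2T$ and

$$U(w)=\sum_jb_jw_j+\eta\sum_\alpha|\xi_\alpha(w)|.$$

A project enters its first service cell on arrival and departs from its last rest cell. Its *word* $\omega$ is its sequence of class labels. Projects with word $\omega$ arrive at some rate $\lambda_\omega$, and each word has its own sequence of cells.

*The stationary law.* Draw $w$ with density proportional to $\exp(-\eta\sum_\alpha|\xi_\alpha(w)|)$ on $\mathbb R_+^d$. Then place projects as a Poisson process, with intensity $\lambda_\omega w_j$ on the class-$j$ service cells of $\omega$ and intensity $\lambda_\omega$ on its rest cells. The rates $\lambda_\omega$, summed over all service cells of class $j$, total $b_j$. The resulting configuration therefore has density proportional to $\Phi(q)\prod\lambda_\omega$, the product being over the projects present.

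The proof of Lemma 3.1 shows that this law is stationary, with the following changes.

1. Speeds are bounded, by (5), and the population has a finite second moment. Configurations with one project near an end thus have probability $O(t)$, and those with more have probability $O(t^2)$.
2. A first cell is entered by an arrival. This contributes the factor $\lambda_\omega\Phi(q^{-n})/v=\lambda_\omega\Phi(q)$, as required.
3. Every case acquires a factor $e^{-\lambda t}$ for the absence of further arrivals.
4. A configuration with no project near an end is also reached when one additional project departs from its last rest cell. This raises the factor to $e^{-\lambda t}(1+\lambda t)=1-O(t^2)$.

The total variation error is again $O(t^2)$. We start the virtual system in this law, using fictitious projects whose tasks are performed by leaving space unused.

*Admissibility.* Lemma 4.1 applies, with $\rho$ in place of $\rho(y)$. By (5) and (H3), a nonempty class has $\mu_j\ge b-\eta\ge\eta$ if $d\ge2$. If $d=1$, it has $\mu_1=b_1+\eta$. Since $T\eta\ge1$, no class is ever starved. By (5) and (H2), the integrand in (6) is at most $\eta\ell$. Hence, always,

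$$\rho_k\le T\Big(1-\varepsilon+\frac\varepsilon8+\frac\varepsilon{32}\Big)+1\le T\Big(1-\frac\varepsilon2\Big).$$

For $K_1$ large enough, $K_0\log(2+T)\le T\varepsilon/2$. By Lemma 2.1, batch $k$ can then be performed in the epochs $kT,\dots,(k+1)T-1$.

A step that leaves service in frame $k$ is thus performed by time $(k+1)T$, which is before its rest ends. As in §4, the virtual system can be simulated from the available information, now in real time, and each batch consists of available tasks of distinct projects. Every project finishes before its virtual departure.

*Delay.* Exchanging the halves of a dyadic interval preserves the law of $w$, so $\mathbf Ew_j=\mathbf E\xi_0$ for every $j$. The constraint $w\ge0$ says that $\xi_0\ge Y$, where

$$Y=\max_j\Big(-\sum_{\alpha\ne0}\xi_\alpha h_\alpha(j)\Big)\ge0 .$$

Given the other coefficients, $\xi_0-Y$ is exponential with mean $1/\eta$. Those coefficients have the law of independent Laplace variables of scale $1/\eta$, reweighted by $e^{-\eta Y}$. The reweighting can only lower the mean of $Y$. Without it, (H1) gives

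$$\mathbf Ee^{\eta Y/2}\le2^L(4/3)^L\le e^L.$$

By Jensen's inequality, $\mathbf Ew_j\le(2L+1)/\eta\le64\ell^2/\varepsilon$.

For a word $\omega$ of length $H$, the mean number of such projects in the virtual system is therefore at most $\lambda_\omega H(64\ell^2/\varepsilon+2T)$. A Poisson arrival at any time finds the virtual system in its stationary law, and its virtual sojourn depends on its sizes only through its word. Little's law, applied to each word, bounds the conditional mean sojourn by $H(64\ell^2/\varepsilon+2T)$. □

**Remark.** For projects consisting of one uniformly distributed task, the policy of [20] is better by a factor $\log^{1/2}(1/\varepsilon)$. The lower bound in [20] shows that the dependence on $\varepsilon$ in Theorem 6.1 can be improved by at most one logarithmic factor. Theorem 6.1 permits arbitrary dependence among the requirements of a project, and lengths of infinite variance.
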